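# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF SHIFT ESTIMATES BASED ON RANK TESTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Hodges and Lehmann (1963), referred to below as HL, showed how to turn a rank test into an estimate of shift. Their main result (Theorems 4–6 of HL) is that under regularity conditions the estimate is asymptotically normal, with an explicit variance, and inherits the Pitman efficiency of the test. The passage from test to estimate takes only a few lines. The difficulty is to find the limiting distribution of the test statistic under shifts of order $N^{-1/2}$. For this HL appeal to the theorem of Chernoff and Savage (1958), in the form given by Puri (1964).

Other routes to that limit have since been found. Pyke and Shorack (1968) use weak convergence of empirical processes in weighted metrics. Hájek (1968) combines a variance inequality, projection, and approximation of the scores, the centering being supplied by Hoeffding (1973). Denker and Rösler (1985) give an elementary proof by partial integration, which treats smooth scores and then extends by continuity. These methods also cover fixed alternatives, which the estimation problem does not require. The textbook route through contiguity (Hájek and Šidák (1967), Jurečková (1969)) assumes finite Fisher information and so does not give the whole theorem. It excludes, for example, the Wilcoxon estimate for rectangular or exponential observations.

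The present paper gives a proof with no limit theorem for processes, no contiguity, no expansion of the score function, and no truncation or approximation of the scores. The rank statistic is an exact mixture of the values of a walk whose steps are at most one in size. This bound on the steps yields both the limit of each term of the mixture and a dominating function. The only other tools needed for the test statistic are Chebyshev's inequality, dominated convergence, and the central limit theorem for identically distributed variables.

Section 2 states the assumptions, and Sections 3 and 4 contain the argument just described. Section 5 deduces the asymptotic normality of the two-sample estimate. For any continuous distribution of the observations, and any absolutely continuous score function $J$ with $\int[u(1-u)]^{1/2}dJ<\infty$, the conclusion of HL is shown to hold if and only if a certain nonrandom integral converges to its formal limit. Section 6 verifies this convergence under explicit conditions. For Wilcoxon and normal scores it suffices that there be a density for which the integral in the variance formula is finite. Section 7 treats efficiency.

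Several ingredients are borrowed. Writing a rank statistic as an integral against $dJ$ is the starting point of Pyke and Shorack, whose work, with that of Denker and Rösler, is the closest to this. The integrability condition is Hoeffding's. The local step in Section 4 is in the spirit of Ghosh's (1971) proof of the Bahadur representation. Theorems 2 and 4 follow the short arguments of HL and are proved here for completeness. The contribution is the proof of Theorem 1.

**2. The estimates and the assumptions.** Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from $F(x)$ and $F(x-\Delta)$, where $F$ is continuous. Put $N=m+n$, $p=m/N$, $q=n/N$, and suppose that $p\to\lambda$ with $0<\lambda<1$.

Let $J=\Psi^{-1}$ be the left-continuous inverse of a nondegenerate distribution function $\Psi$. The scores are $e_k=EJ(U^{(k)})$, where $U^{(1)}<\dots<U^{(N)}$ is an ordered sample from the uniform distribution on $(0,1)$, independent of the observations. The test statistic $h(X,Y)$ is the sum of the $e_k$ over the ranks $k$ of the $Y$'s, with $X$'s ranked first in ties. Its null expectation is $\mu=n\bar J$, where $\bar J=\int_0^1J(u)\,du$. This is also its center of symmetry when it has one, but symmetry will not be needed. The estimate is $\hat\Delta=(\Delta^*+\Delta^{**})/2$, where

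$$\Delta^*=\sup\{d:h(X,Y-d)>\mu\},\qquad \Delta^{**}=\inf\{d:h(X,Y-d)<\mu\}.\tag{2.1}$$

Adding a constant to the $Y$'s adds the same constant to $\hat\Delta$. We therefore take $\Delta=0$ in all proofs.

Two assumptions will be used.

(I) $\int_0^1[u(1-u)]^{1/2}\,dJ(u)<\infty$.

(II) For $dJ$-almost every $u$, $F$ has a finite positive derivative at $\xi_u=F^{-1}(u)$.

The Chernoff–Savage conditions require $J$ to be smooth with $J'(u)\le \text{const}\cdot[u(1-u)]^{-3/2+\epsilon}$, and so imply (I). Assumption (II) holds whenever $J$ and $F$ are absolutely continuous, because the points at which $F$ has no finite positive derivative then form an $F$-null set.

We shall need the identity

$$\bar J-J(v)=\int_0^1\big(1\{v\le u\}-u\big)\,dJ(u),\qquad 0<v<1.\tag{2.2}$$

The right side is finite by (I), and has the same increments in $v$ as $-J$. For uniformly distributed $v$ it has mean zero, which proves (2.2), and finite variance by (I) and Minkowski's inequality. Thus $\sigma_J^2=\int_0^1(J-\bar J)^2du$ is finite and positive.

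The constants of HL are

$$A^2=\lambda(1-\lambda)\sigma_J^2,\qquad B=\lambda(1-\lambda)\int\frac{dJ[F(x)]}{dx}\,dF(x).\tag{2.3}$$

The constant $B$ comes from the Chernoff–Savage centering for a shift $\delta=tN^{-1/2}$, namely

$$M_N(t)=qN^{1/2}\int\big\{J[pF(x+\delta)+qF(x)]-J[F(x)]\big\}\,dF(x).\tag{2.4}$$

Passing to the limit under the integral sign gives

$$M_N(t)\to Bt\quad\text{for every real }t.\tag{2.5}$$

Conditions under which this passage is valid are discussed in Sections 5 and 6.

**3. A representation of the test statistic.** Fix $t$, put $\delta=tN^{-1/2}$, and order the $N$ values $X_i$ and $Y_j+\delta$. Give each $X$ the weight $q$ and each $Y$ the weight $-p$. Let $W(k)$ be the total weight of the $k$ smallest values, so that $W(0)=W(N)=0$. Let $C(x)$ be the number of values not exceeding $x$, and $V(x)=W(C(x))$ their total weight. Since no weight exceeds one in absolute value,

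$$|W(k)-V(x)|\le|k-C(x)|\quad\text{for all }k\text{ and }x.\tag{3.1}$$

Let $K_u$ be the number of the $U^{(k)}$ not exceeding $u$. It is binomial $(N,u)$ and independent of the observations. Let $x_u$ be the largest root of $H(x)=u$, where $H(x)=pF(x)+qF(x-\delta)$, and put

$$D(u)=N^{-1/2}EV(x_u)=pqN^{1/2}[F(x_u)-F(x_u-\delta)].\tag{3.2}$$

LEMMA 1. *Under* (I),

$$h(X,Y+\delta)-\mu=\int E[W(K_u)\mid X,Y]\,dJ(u),\qquad M_N(t)=\int D(u)\,dJ(u).\tag{3.3}$$

PROOF. The indicator that the $k$th value is a $Y$ equals $q-[W(k)-W(k-1)]$, and $q\sum e_k=\mu$. Summation by parts gives

$$h(X,Y+\delta)-\mu=\sum_{k=1}^{N-1}(e_{k+1}-e_k)W(k).$$

The first formula follows, since

$$e_{k+1}-e_k=\int P\{U^{(k)}\le u<U^{(k+1)}\}\,dJ(u)=\int P\{K_u=k\}\,dJ(u).$$

For the second, take expectations in (2.2) with $v=H(Y_1+\delta)$. This variable has a density bounded by $1/q$, so that Fubini's theorem applies, and $P\{v\le u\}=F(x_u-\delta)$. Hence

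$$M_N(t)=qN^{1/2}[EJ(v)-\bar J]=qN^{1/2}\int[u-F(x_u-\delta)]\,dJ(u),$$

and $u-F(x_u-\delta)=p[F(x_u)-F(x_u-\delta)]$.

**4. Asymptotic normality of the test statistic.**

THEOREM 1. *Suppose that* (I) *and* (II) *hold and that $\Delta=0$. Then for every real $t$,*

$$N^{-1/2}[h(X,Y+tN^{-1/2})-\mu]-M_N(t)\tag{4.1}$$

*has a limiting normal distribution with mean zero and variance $A^2$.*

PROOF. Let $S(u)=q\,\#\{F(X_i)\le u\}-p\,\#\{F(Y_j)\le u\}$. By (2.2), and because $qm=pn$,

$$L=N^{-1/2}\int S\,dJ=N^{-1/2}\Big[p\sum_j\big(J[F(Y_j)]-\bar J\big)-q\sum_i\big(J[F(X_i)]-\bar J\big)\Big].$$

The central limit theorem shows that $L$ has the stated limiting distribution. Put

$$R(u)=N^{-1/2}[W(K_u)-S(u)]-D(u).$$

By Lemma 1, the expected absolute difference between (4.1) and $L$ is at most $\int E|R(u)|\,dJ(u)$. We shall show that

(a) $ER^2(u)\le16\,u(1-u)$ for all $u$ and $N$;

(b) $R(u)\to0$ in probability for each $u$ at which the derivative in (II) is finite and positive.

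Together these give $E|R(u)|\to0$ for $dJ$-almost every $u$, with $E|R(u)|\le4[u(1-u)]^{1/2}$. The theorem then follows from (I) by dominated convergence.

To prove (a), apply (3.1) at $x=x_u$:

$$N^{1/2}|R(u)|\le|K_u-Nu|+|C(x_u)-Nu|+|V(x_u)-EV(x_u)|+|S(u)|.$$

Each of the four variables on the right is a centered sum of $N$ independent indicators, with coefficients at most one in absolute value and with probabilities $\pi_i$ whose sum is $Nu$. Its variance is therefore at most $\sum\pi_i(1-\pi_i)\le Nu(1-u)$, and (a) follows.

To prove (b), write $\xi=\xi_u$ and $\gamma=F'(\xi)$. Since $\gamma>0$, we have $F(x)<u$ for $x<\xi$ and $F(x)>u$ for $x>\xi$. As $u$ is an average of $F(x_u)$ and $F(x_u-\delta)$, the point $\xi$ lies between $x_u$ and $x_u-\delta$. Hence

$$D(u)=pq\gamma t+o(1).\tag{4.2}$$

For fixed $s$ let $y=\xi+q\delta+s/(\gamma N^{1/2})$. Then

$$\begin{aligned}\#\{X_i\le y\}-\#\{X_i\le\xi\}&=N^{1/2}[\,p(s+q\gamma t)+o_P(1)],\\ \#\{Y_j+\delta\le y\}-\#\{Y_j\le\xi\}&=N^{1/2}[\,q(s-p\gamma t)+o_P(1)].\end{aligned}$$

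Indeed, each left side is, up to sign, a binomial variable with variance $O(N^{1/2})$, and its mean is found from the derivative of $F$ at $\xi$. Put $C_0=\#\{X_i\le\xi\}+\#\{Y_j\le\xi\}$. Adding the two lines, and then combining them with the weights $q$ and $-p$, we obtain

$$C(y)=C_0+N^{1/2}[s+o_P(1)],\qquad V(y)=S(u)+N^{1/2}[pq\gamma t+o_P(1)].$$

Thus (3.1) at $x=y$, together with (4.2), gives for every fixed $s$

$$|R(u)|\le|T-s|+o_P(1),\qquad\text{where }T=N^{-1/2}(K_u-C_0).\tag{4.3}$$

Here $T$ does not depend on $s$, and $ET^2=2u(1-u)<1$. For a positive integer $\ell$, use (4.3) simultaneously for the finitely many multiples $s$ of $1/\ell$ in $[-\ell,\ell]$. It follows that $|R(u)|\le1/\ell+o_P(1)$ except on the event $|T|>\ell$, whose probability is less than $1/\ell^2$. Since $\ell$ is arbitrary, this proves (b) and the theorem.

**5. Asymptotic normality of the estimates.** The step from test to estimate does not involve ranks, and is the same for one sample as for two. Let $h_N(d)$ be any statistic computed after subtracting $d$ from the $Y$'s or, in the one-sample problem, from all the observations. Suppose that it is nonincreasing in $d$, and let $\hat\Delta_N$ be defined from $h_N(d)$ and a constant $\mu_N$ as in (2.1). Since $\Delta^*\le\Delta^{**}$,

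$$h_N(d)<\mu_N\ \Rightarrow\ \hat\Delta_N\le d,\qquad\quad \hat\Delta_N<d\ \Rightarrow\ h_N(d)\le\mu_N.\tag{5.1}$$

THEOREM 2. *Let $G$ be a continuous distribution function, and let $c_N>0$, $A>0$ and $B$ be constants. Suppose that when the parameter is zero,*

$$P\{c_N[h_N(a/c_N)-\mu_N]\le z\}\to G((z+aB)/A)\quad\text{for all }a,z.\tag{5.2}$$

*Then for every parameter value $\Delta$ and every $a$, $\;P\{c_N(\hat\Delta_N-\Delta)\le a\}\to G(aB/A)$.*

PROOF. Take $\Delta=0$. For $a'>a$, (5.1) gives

$$P\{h_N(a/c_N)<\mu_N\}\le P\{c_N\hat\Delta_N\le a\}\le P\{h_N(a'/c_N)\le\mu_N\}.$$

The outer terms tend to $G(aB/A)$ and $G(a'B/A)$. Let $a'$ decrease to $a$.

This is Theorem 4 of HL, with the hypothesis taken for all $a$, as their Theorems 5 and 6 require. Their proof uses the continuity of the distribution of the estimate, which Torgersen (1971) showed can fail for translation invariant estimates when $F$ is merely continuous. The use of $a'$ avoids this point. If $F$ has a density, a single value of $a$ suffices. The set $\{\hat\Delta_N=d\}$ meets each line in the direction of the shift at most once, so it has probability zero, and one may take $a'=a$.

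We now return to the rank estimate of Section 2.

THEOREM 3. *Suppose that* (I) *holds, and either that $J$ is absolutely continuous or that* (II) *holds. Let $0<B<\infty$. Then $N^{1/2}(\hat\Delta-\Delta)$ has a limiting normal distribution with mean zero and variance $A^2/B^2$ if and only if* (2.5) *holds.*

PROOF. Assume first (II). If (2.5) holds, Theorem 1 with $t=-a$ gives (5.2) for the statistic $h/N$, with $c_N=N^{1/2}$ and $G=\Phi$. Theorem 2 then gives the limit.

Conversely, by Theorem 1 the events $h(X,Y-aN^{-1/2})<\mu$ and $h(X,Y-aN^{-1/2})\le\mu$ both have probability $\Phi(-M_N(-a)/A)+o(1)$. If the estimate has the stated limit, (5.1) forces this to tend to $\Phi(aB/A)$, which is (2.5).

It remains to show that if $J$ is absolutely continuous and (II) fails, both statements are false. The monotone function $F^{-1}$ has a finite derivative almost everywhere, so $F'(\xi_u)$ exists in $(0,\infty]$ for $dJ$-almost every $u$. It must therefore be infinite on a set of positive $dJ$-measure. Take $t=1$. Then $D(u)\ge0$, and the argument for (4.2) shows that $D(u)\to\infty$ on this set. By Fatou's lemma $M_N(1)\to\infty$, so (2.5) fails. The bound (a) did not use (II), so (4.1) is bounded in probability. By (5.1),

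$$P\{N^{1/2}\hat\Delta<-1\}\le P\{h(X,Y+N^{-1/2})\le\mu\}\to0,$$

which excludes a nondegenerate normal limit.

With $B$ given by (2.3), Theorem 3 contains Theorem 5 of HL. They do not list their regularity conditions, but refer to Puri's extension of the Chernoff–Savage theorem. From conditions of that type we retain only the absolute continuity of $J$ and the consequence (I) of the bound on $J'$. Any further conditions that make their conclusion true must, by the necessity just proved, imply (2.5). No generality has therefore been lost.

**6. Evaluation of the constant $B$.** Condition (2.5) is a matter of calculus, and the following lemma verifies it in the usual cases.

LEMMA 2. *Let* (I) *hold, let $J$ be absolutely continuous, and let $F$ have a density $f$ with $b=\int J'[F(x)]f^2(x)\,dx<\infty$. Then $b>0$, and* (2.5) *holds with $B=\lambda(1-\lambda)b$, under any one of the following conditions:*

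(i) *$J[F(x)]$ satisfies a Lipschitz condition on the real line;*

(ii) *$1/J'$ is positive and concave on $(0,1)$;*

(iii) *$f$ is absolutely continuous and $I_F=\int f'^2/f<\infty$.*

PROOF. Since (II) holds, $b=\int F'(\xi_u)\,dJ(u)>0$.

(i) The integrand in (2.4) lies between $0$ and $J[F(x+\delta)]-J[F(x)]$. After multiplication by $N^{1/2}$ it is therefore bounded, and it tends to $\lambda tJ'[F(x)]f(x)$ for $F$-almost every $x$. Dominated convergence applies.

(ii) Let $g=f\cdot(J'\circ F)^{1/2}$ where $0<F<1$, and $g=0$ elsewhere, so that $\int g^2=b$. Writing the integrand in (2.4) as the integral of its derivative with respect to the shift, we have

$$M_N(t)=pqt\int_0^1\!\!\int\rho_N(x,r)\,g(x)\,g(x+r\delta)\,dx\,dr,\qquad \rho_N=\frac{J'(pw+qv)}{[J'(v)J'(w)]^{1/2}}.$$

Here $v=F(x)$ and $w=F(x+r\delta)$, and we set $\rho_N=0$ if either is $0$ or $1$. Concavity gives

$$\frac1{J'(pw+qv)}\ge\frac p{J'(w)}+\frac q{J'(v)}\ge2\Big[\frac{pq}{J'(v)J'(w)}\Big]^{1/2},$$

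so that $\rho_N$ is bounded. Since translation is continuous in $L^2$, we may replace $g(x+r\delta)$ by $g(x)$ with an error $o(1)$. Finally $\rho_N\to1$ wherever $0<F(x)<1$, and dominated convergence gives the result.

(iii) Schwarz's inequality, applied to the integral of $f'$ over either tail, gives $f^2\le I_F\min(F,1-F)$. Between $x_u-\delta$ and $x_u$ we have $F\le u/c$ and $1-F\le(1-u)/c$, where $c=\min(p,q)$. Hence $|D(u)|\le\text{const}\cdot[u(1-u)]^{1/2}$, and the result follows from (3.3), (4.2) and dominated convergence.

For Wilcoxon scores $1/J'=1$. For normal scores $1/J'(u)=\varphi[\Phi^{-1}(u)]$, whose derivative $-\Phi^{-1}(u)$ is decreasing. Both satisfy (I) and (ii), and we obtain the following.

COROLLARY. *For Wilcoxon or normal scores, and for every density $f$ with $b<\infty$, $N^{1/2}(\hat\Delta-\Delta)$ has a limiting normal distribution with mean zero and variance $\sigma_J^2/[\lambda(1-\lambda)b^2]$. In the Wilcoxon case this variance is $1/[12\lambda(1-\lambda)(\int f^2)^2]$.*

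**7. Asymptotic efficiency.** The last result is Theorem 6 of HL. Like Theorem 2, it applies to one sample or two.

THEOREM 4. *Let $h_N$ and $h_N'$ satisfy the assumptions of Theorem 2 with $c_N=N^{1/2}$, with the same $G$ of mean zero and unit variance, and with positive constants $A,B$ and $A',B'$. Then the asymptotic efficiency of $\hat\Delta_N'$ relative to $\hat\Delta_N$, and the Pitman efficiency of the test based on $h_N'$ relative to that based on $h_N$, are both equal to*

$$e=(B'/A')^2\big/(B/A)^2.$$

PROOF. By Theorem 2 the limiting distributions of the estimates have variances $A^2/B^2$ and $A'^2/B'^2$, whose ratio is $e$.

Choose $z$ with $G(z)=\alpha$, where $0<\alpha<1$. The test that rejects when $N^{1/2}(h_N-\mu_N)\le Az$ has limiting level $\alpha$. Against the parameter values $-aN^{-1/2}$, $a>0$, its limiting power is $G(z+aB/A)$.

Give the second test $N'$ observations, with $N/N'\to\kappa$. The same alternatives can be written as $-a'(N')^{-1/2}$ with $a'\to a\kappa^{-1/2}$. The power is monotone in $a'$ and $G$ is continuous, so the limiting power is $G(z+a\kappa^{-1/2}B'/A')$.

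The two limits agree for all $a>0$ if $\kappa=e$. They cannot do so otherwise, since $G(z+a)$, which rises from $\alpha$ to $1$, is not invariant under a change of scale in $a$. This completes the proof.

If $F$ has finite variance $\sigma^2$, the statistic $\bar Y-\bar X$ satisfies (5.2) with $G=\Phi$, $A^2=\sigma^2/[\lambda(1-\lambda)]$ and $B=1$, and its test has the same limiting power as the $t$-test. Under the conditions of Lemma 2, the efficiency of $\hat\Delta$ relative to $\bar Y-\bar X$ is therefore $\sigma^2b^2/\sigma_J^2$, the Pitman efficiency of the rank test relative to the $t$-test. For Wilcoxon scores it is $12\sigma^2(\int f^2)^2$, which equals $3/\pi$ when $F$ is normal.
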